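# Geometric tracking control beyond the spherical robot: when does a transport map exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gajbhiye and Banavar control a spherical robot with a transport map, which turns the reference velocity into an admissible velocity that leaves the error function unchanged. This paper determines when such a map exists. We consider bracket generating constraints of rank $k$ in dimension $n$, with all admissible velocities actuated and small initial errors.

A transport map compatible with a nondegenerate error function exists if and only if, for some Riemannian metric, geodesics that start orthogonal to the constraint stay orthogonal. The same condition is necessary for any smooth time-invariant law, whose linearization at rest has constant rank, to follow all slow references with bounded overshoot. When it holds, one law exponentially tracks every bounded reference that can be tracked exponentially at all.

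The condition holds for a body of any shape rolling without slipping on any terrain. It fails for generic constraints when $k(n-k)>n$, and for the spherical robot with a generic configuration-dependent rolling radius. In these two cases, every smooth time-invariant law that is linearly stable at rest has exponentially unstable periodic references in every open set.

## 1. Introduction

Trajectory tracking under nonholonomic constraints has mostly been solved for one class of vehicles at a time. Fully actuated systems, in contrast, have the general design of Bullo and Murray (1999), built from an error function and a compatible transport map. Near the reference such a pair always exists, namely half the squared distance and parallel transport. Later work has therefore concentrated on global questions, see (Welde and Kumar, 2024). Under a constraint the transported velocity must also be admissible, and even local existence is in doubt.

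Gajbhiye and Banavar (2015) carried the design over to a sphere driven by three rotors. Their right transport map respects the rolling constraint and is compatible with both the orientation error and the position error. They suggest that a more general design principle is at work, but their computation uses a round shell and a flat floor. We ask: *which nonholonomic systems have such a transport map, and can another smooth controller take its place when there is none?*

Other controllers for spherical robots are given by Muralidharan and Mahindrakar (2015) and Madhushani et al. (2016), and for wheeled vehicles by Samson (1995) and Gusev and Makarov (2005). For general constraints, Walsh et al. (1994) stabilize a reference that is known in advance. On the negative side, Brockett (1983) excludes asymptotic tracking of a constant reference by smooth time-invariant feedback. Lizárraga (2004) gives obstructions to making all references asymptotically stable, even with time-varying feedback. Neither result excludes a law that keeps every bounded reference stable and makes the sufficiently exciting ones attractive.

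The contribution of this paper is an answer to both questions, for bracket generating constraints with all admissible velocities actuated, and for small initial errors.

1. A compatible transport map exists exactly when the constraint has a bundle-like metric. This is also equivalent to the existence of a smooth time-invariant law, of constant rank at rest, with bounded overshoot along slow references (Theorem 1).
2. The transport map law exponentially tracks every bounded reference that any choice of inputs can track exponentially (Theorem 2).
3. Rolling without slipping always has a bundle-like metric. No symmetry of the shell or the terrain is needed (Theorem 3).
4. For generic constraints with $k(n-k)>n$, and for a generic rolling radius, every smooth time-invariant law that is linearly stable at rest has unstable periodic references (Theorem 4).

Bundle-like metrics were introduced for foliations by Reinhart (1959); see Lewis (1998) for geodesic invariance of general distributions. Their defining equation is the zero-rate, driftless limit of the control contraction inequality of Manchester and Slotine (2017). That inequality is a sufficient condition for tracking, whereas Theorem 1 also extracts the metric from a controller. To do so we use the adiabatic method of Kato (1950), see also (Avron et al., 2012). Lemma 2 is an analogue for distributions of the generic absence of Killing tensors (Kruglikov and Matveev, 2016).

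Section 2 describes the system. Section 3 proves the characterization, Section 4 treats exponential tracking and rolling bodies, and Section 5 treats generic constraints. Section 6 discusses the scope of the results. The two lemmas are proved in the Appendix.

## 2. Description of the system

Let $Q$ be a connected $n$-manifold. The constraint is a bracket generating distribution $D$ spanned by pointwise independent vector fields $X_1,\dots,X_k$, with $2\le k<n$. All objects are smooth. We use the following notation:

- $c=n-k$ is the number of constraints.
- $u_X(p)=\langle p,X\rangle$ for $p\in T^*Q$, and $u_i=u_{X_i}$.
- $D^\circ=\{u_1=\dots=u_k=0\}$ is the annihilator of $D$.
- The Poisson bracket satisfies $\{u_X,u_Y\}=u_{[X,Y]}$, and $\{u_X,\phi\}=X\phi$ for functions $\phi$ on $Q$.

### 2.1 Dynamics and tracking laws

All admissible velocities are actuated, so a feedback transformation brings the dynamics to the form

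$$\dot q=\sum_i v_iX_i(q),\qquad \dot v=a,\tag{1}$$

with input $a\in\mathbb R^k$. For the spherical robot of radius $\rho$, we have $q=(x,R)\in\mathbb R^2\times SO(3)$, $v$ is the inertial angular velocity, and

$$\dot R=\widehat vR,\qquad \dot x=\rho\,v\times e_3.\tag{2}$$

The three rotor torques can assign $\dot v$ arbitrarily. Rotor angles and speeds are not tracked.

A *reference* is a smooth solution $(q,v)=(r,w)$ of (1) on $[0,\infty)$. It is *bounded* if $r$ stays in a compact set and $w$ is bounded. A *tracking law* is a time-invariant feedback

$$a=\alpha(q,v,\zeta,r,w,\dot w),\qquad \dot\zeta=\beta(q,v,\zeta,r,w,\dot w),\tag{3}$$

where $\zeta$ is an optional internal state in a Euclidean space. The maps are smooth near the set $\{q=r,\ v=w,\ \zeta=0\}$, and on that set $\alpha=\dot w$ and $\beta=0$.

Fix an auxiliary Riemannian metric and measure the error by
$$E=\operatorname{dist}(q,r)+|v-w|+|\zeta|.$$
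Write a variation of the state as $y=(\xi,\delta v,\delta\zeta)$, and set $\pi y=\xi\in T_rQ$. With the Levi-Civita derivative, the linearized closed loop is

$$\frac{Dy}{dt}=\Big(A_0(r)+\sum_i w_iA_i(r)+O(|w|^2+|\dot w|)\Big)y.\tag{4}$$

We say that the law

- is *stable at rest* on $U\subset Q$ if, for each $r\in U$, $e^{tA_0(r)}$ is bounded for $t\ge0$;
- is *regular* if $A_0$ has constant rank;
- has *bounded overshoot* if each compact $K\subset Q$ admits $C,\delta>0$ such that $E(t)\le CE(t_0)$ for $t\ge t_0$, whenever $E(t_0)\le\delta$ and the reference stays in $K$ with $|w|,|\dot w|\le\delta$.

### 2.2 Error functions and transport maps

An *error function* is a function $\varphi(q,r)$, defined near the diagonal of $Q\times Q$, such that $\varphi(\cdot,r)$ has a nondegenerate minimum of value zero at $r$. A *transport map* is a family of linear maps $\tau(q,r):D_r\to D_q$, also defined near the diagonal, with $\tau(r,r)=I$. We regard $\tau$ as a $k\times k$ matrix.

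Put $e=v-\tau w$ and $\chi_i=\langle d_1\varphi,X_i\rangle$, where $d_1$ and $d_2$ denote the differentials in $q$ and $r$. The pair $(\varphi,\tau)$ is *compatible* if

$$\dot\varphi=\chi\cdot e\tag{5}$$

for all admissible motions of $q$ and $r$.

*Example.* In (2), both $R_d^TR$ and $x-x_d$ are constant when $v=w$. So $\tau=I$, which is the right transport map, is compatible with
$$\varphi=\operatorname{trace}\big(K_p(I-R_d^TR)\big)+\tfrac12|x-x_d|^2,$$
where $K_p$ is positive and diagonal. This is the sum of the two potentials of Gajbhiye and Banavar.

### Remarks on controllability

A *path* is a smooth curve $\gamma:[0,1]\to Q$ that is tangent to $D$ and constant near its ends. Paths can be reversed, concatenated and extended to references. A path or reference is *nonsingular* if the linearization of $\dot q=\sum v_iX_i$ along it, with input $v$, is controllable on some interval.

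We use the Chow–Rashevskii theorem in the following form (Sussmann, 1973). Let $U$ be open and connected, and let $r_0,r\in U$. Then some composition of flows in $U$,
$$(t_1,\dots,t_m)\mapsto e^{t_mX_{i_m}}\cdots e^{t_1X_{i_1}}r_0,$$
takes the value $r$ at a point where it is a submersion. Hence $r_0$ is joined to $r$ by a nonsingular path, and to the points near $r$ by a smooth family of paths.

## 3. Tracking with bounded overshoot

A compatible pair gives the feedforward and proportional-derivative law

$$a=\frac{d}{dt}(\tau w)-k_p\chi-k_de,\qquad k_p,k_d>0.\tag{6}$$

By (5), the function $H=k_p\varphi+\frac12|e|^2$ satisfies $\dot H=-k_d|e|^2$ for every reference.

Call a Riemannian metric *bundle-like* for $D$ if a geodesic orthogonal to $D$ at one point is orthogonal to $D$ everywhere. This metric need not be the kinetic energy. Let $h(p)=\frac12|p|^2$ be its Hamiltonian. The condition says that the geodesic flow preserves $D^\circ$, that is,

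$$\{u_i,h\}=0\quad\text{on }D^\circ,\qquad i=1,\dots,k.\tag{7}$$

Equivalently, $\{u_i,h\}=\sum_j\lambda_{ij}u_j$ with $\lambda_{ij}$ linear in $p$.

One source of solutions is a family of vector fields $\xi_j$ with

$$[X_i,\xi_j]\equiv\sum_l\omega^i_{jl}\,\xi_l \pmod D,\qquad \omega^i_{jl}=-\omega^i_{lj}.\tag{8}$$

By skew symmetry, $h=\frac12\sum u_{\xi_j}^2$ satisfies (7). If the $\xi_j$ span $TQ/D$, then $h+\frac12\sum u_i^2$ is a positive definite solution. Infinitesimal symmetries of $D$ are the case $\omega=0$.

A controller also produces such fields. At rest it leaves at least $c$ error directions undamped, and a slow reference carries these directions along by a connection.

**Lemma 1.** Suppose that on an open set $U$ the law (3) is stable at rest and $A_0$ has constant rank. Then $W=\ker A_0$ carries covariant derivatives $\nabla_i$ along the $X_i$ such that

$$\pi W+D=TQ,\qquad \pi\nabla_iy\equiv[X_i,\pi y]\pmod D.\tag{9}$$

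Let $T_\gamma$ be the resulting parallel transport along a path $\gamma$ in $U$. Let $\Phi_\epsilon$ be the transition map of (4) along $\gamma(\epsilon t)$, $0\le t\le1/\epsilon$. If the forward transition maps over all subintervals are bounded uniformly for small $\epsilon$, then $\Phi_\epsilon|_W\to T_\gamma$ as $\epsilon\to0$.

*Proof:* See the Appendix. ■

Reversing $\gamma$ inverts $T_\gamma$. The loops in $U$ based at $r_0$ therefore give a *holonomy group* $\mathcal H_U\subset GL(W_{r_0})$. If $U$ is connected, the remarks on controllability show that an invariant subspace or inner product extends to a smooth parallel one over $U$.

**Theorem 1.** For the system (1), the following are equivalent.

(a) There is a regular tracking law with bounded overshoot.

(b) $D$ has a bundle-like metric.

(c) There is an error function with a compatible transport map.

*Proof:* (a)⇒(b). Differentiating the overshoot inequality bounds the transition maps of (4), uniformly over slow references in a compact set. In particular the law is stable at rest, and Lemma 1 applies on $Q$.

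Let $U\ni r_0$ be open, connected and relatively compact. Any loop in $U$ becomes a slow reference for small $\epsilon$. Hence $T_\gamma$ is bounded by a constant that depends on $U$ but not on $\gamma$. The group $\mathcal H_U$ thus has compact closure and preserves an inner product.

As $U$ runs through an increasing exhaustion of $Q$, the finite-dimensional spaces of $\mathcal H_U$-invariant quadratic forms decrease, so they are eventually constant. One inner product is therefore invariant under all loops. It extends to a parallel metric on $W$.

Let $y_j$ be a local orthonormal frame of $W$. By (9), the fields $\xi_j=\pi y_j$ satisfy (8) and span $TQ/D$. The function $\frac12\sum u_{\xi_j}^2+\frac12\sum u_i^2$ does not depend on the choice of the $y_j$. It is a global positive definite solution of (7).

(b)⇒(c). Let $G$ be bundle-like and put $\varphi=\frac12\operatorname{dist}_G^2$. The covectors $-d_2\varphi$ and $d_1\varphi$ are the initial and final momenta of the short geodesic from $r$ to $q$. If one annihilates $D$, so does the other. Thus the functions $\chi'_j=\langle d_2\varphi,X_j\rangle$ vanish on $\{\chi=0\}$.

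On the diagonal, differentiation in $q$ gives
$$X_l\chi_i=G(X_l,X_i),\qquad X_l\chi_j'=-G(X_l,X_j).$$
So $\chi$ is a submersion near the diagonal. Hadamard's lemma and a partition of unity give smooth functions $\tau_{ij}$ with $\chi'_j=-\sum_i\chi_i\tau_{ij}$. Differentiating this identity on the diagonal shows that $\tau(r,r)=I$. Finally,
$$\dot\varphi=\chi\cdot v+\chi'\cdot w=\chi\cdot e.$$

(c)⇒(a). Use the law (6). For $r$ in a compact set, $w$ bounded and $E$ small, $H$ is comparable to $E^2$. Since $H$ does not increase, the overshoot is bounded.

At rest, the kernel of $A_0$ is given by $\delta v=0$ and $G(\xi,X_i)=0$ for all $i$, where $G$ is the Hessian of $\varphi$. It has dimension $c$, so the law is regular. ■

The rank of $A_0$ is always locally constant on an open dense set. Without regularity, bounded overshoot therefore still implies (b) and (c) near every point of that set.

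## 4. Exponential tracking and rolling bodies

Fix a compatible pair and a bounded reference. Let $G$ be the Hessian metric of $\varphi$ and write $q=\exp^G_r\xi$. Substituting $v=\tau w+e$ in (1) gives
$$\frac{D\xi}{dt}=\Omega(r,w)\xi+\sum_ie_iX_i(r)+O(|\xi|^2+|e|^2).$$
When $e=0$, the function $\varphi=\frac12|\xi|^2+O(|\xi|^3)$ is conserved. Hence $\Omega$ is skew.

Choose an orthonormal frame along $r$ that solves $D\xi/dt=\Omega\xi$. Let $z$ be the components of $\xi$ in this frame, and let the columns of $N(t)$ be those of the $X_i$. Then $N$ and $\dot N$ are bounded. For any input we have, uniformly in time,

$$\dot z=Ne+O(|z|^2+|e|^2).\tag{10}$$

Under the law (6) we also have

$$\dot e=-k_pN^Tz-k_de+O(|z|^2).\tag{11}$$

**Theorem 2.** Suppose a compatible pair exists. For a bounded reference, the following are equivalent.

(a) There are $C,\mu,\delta>0$ such that, for each $t_0\ge0$ and each state with $E(t_0)\le\delta$, some input gives $E(t)\le Ce^{-\mu(t-t_0)}E(t_0)$ for $t\ge t_0$.

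(b) There are $T,\nu>0$ such that $\int_{t_0}^{t_0+T}NN^T\,dt\ge\nu I$ for all $t_0\ge0$.

(c) An estimate as in (a) holds under the law (6).

A periodic reference has these properties if and only if it is nonsingular.

The input in (a) may use the whole future of the reference. The law (6) uses only the present values of $r$, $w$ and $\dot w$.

*Proof:* Clearly (c) implies (a). Note that $E$ is uniformly comparable to $|z|+|e|$ for small errors.

Assume (a), and start from $z=s\bar z$, $e=0$, with $|\bar z|=1$ and $s>0$ small. For a fixed large $T$, the input in (a) gives $|z(t_0+T)|\le s/2$, with $|z|+|e|\le C's$ throughout. By (10),
$$\frac s2\le\big|\bar z\cdot\big(z(t_0+T)-z(t_0)\big)\big|\le C's\int_{t_0}^{t_0+T}|N^T\bar z|\,dt+O(s^2).$$
Divide by $s$ and let $s\to0$. The Cauchy–Schwarz inequality gives (b).

Assume (b). The linear part of (10)–(11) is of the type studied by Morgan and Narendra (1977), and we recall why it is exponentially stable. Along it, $H_0=\frac12(k_p|z|^2+|e|^2)$ satisfies $\dot H_0=-k_d|e|^2$.

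Suppose $H_0$ does not decrease by a fixed factor on all intervals of length $T$. Then there are solutions with $H_0(t_j)=1$ and $\int_{t_j}^{t_j+T}|e|^2\to0$. By Arzelà–Ascoli, a subsequence of the time-shifted triples $(N,z,e)$ converges uniformly on $[0,T]$. In the limit $e=0$, so $z$ is a nonzero constant and $N^Tz=0$. This contradicts (b). The linear part is therefore uniformly exponentially stable, and the uniform quadratic remainders give (c).

Finally, $\dot z=Ne$ is the linearized kinematics, up to a change of frame and a feedback. The reference is thus nonsingular exactly when $\int NN^T$ is positive definite over some interval. If the reference is periodic, a shift by one period multiplies $N$ on the left by a fixed orthogonal matrix. Positivity over one interval then implies (b). ■

We now replace the sphere by an arbitrary shell $\widehat\Sigma$ and the plane by an arbitrary terrain $\Sigma$. Both are connected oriented Riemannian surfaces. To have a global frame in (1), take $\Sigma$ parallelizable, for instance the graph of any smooth function.

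A configuration $(x,\hat x,S)$ consists of the two contact points and an orientation-preserving isometry $S:T_x\Sigma\to T_{\hat x}\widehat\Sigma$. The *spin* $\sigma$ is defined by $DS/dt=\sigma JS$, where $J$ is rotation by a right angle. Rolling without slipping is the rank three distribution
$$D=\{\dot{\hat x}=S\dot x\}.$$
Rolling without slipping or spinning is $D_0=D\cap\{\sigma=0\}$.

Let $X_1,X_2\in D_0$ lift an orthonormal frame of $\Sigma$, and let $X_3$ be pure spin. Then $[X_3,X_1]$ and $[X_3,X_2]$ span $TQ/D$, and
$$[X_1,X_2]\equiv\pm(\kappa-\hat\kappa)X_3\pmod{D_0},$$
where $\kappa,\hat\kappa$ are the Gaussian curvatures (Agrachev and Sachkov, 2004, Ch. 24).

**Theorem 3.** For every shell and terrain, $D$ has a bundle-like metric. So does $D_0$ on the set where $\kappa(x)\ne\hat\kappa(\hat x)$.

*Proof:* Take the metric $|\dot x|^2+|\dot{\hat x}|^2+\sigma^2$. The orthogonal complement of $D$ is
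$$\{\sigma=0,\ \dot{\hat x}=-S\dot x\}.$$
The projection to $\Sigma\times\widehat\Sigma$ is a Riemannian submersion with horizontal space $\{\sigma=0\}$. A geodesic that starts horizontal stays horizontal and projects to a geodesic (O'Neill, 1967). Along it $\dot x$, $\dot{\hat x}$ and $S$ are parallel, so the relation $\dot{\hat x}=-S\dot x$ persists. The metric is thus bundle-like.

Let $h$ be its Hamiltonian. Where the curvatures differ, rescale $X_3$ so that $\{u_1,u_2\}=u_3$ on $D_0^\circ$. On that set we have $\{u_i,h\}=\lambda_{i3}u_3$. For any function $\Lambda$ on $Q$, the quadratic form
$$h_0=h+u_1\lambda_{23}-u_2\lambda_{13}+\Lambda(u_1^2+u_2^2)$$
then satisfies $\{u_1,h_0\}=\{u_2,h_0\}=0$ on $D_0^\circ$. It equals $h$ on $D_0^\circ$, so it is positive definite when $\Lambda$ is pointwise large enough. ■

**Corollary.** Let a shell roll without slipping on a terrain, with its three admissible velocities actuated. A single law (6) locally exponentially tracks every periodic reference, in both position and orientation, except those that roll without spin along a geodesic. The exceptions include rest and motion to and fro, and no inputs track them in the sense of Theorem 2(a).

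*Proof:* By Theorems 1–3, it suffices to find the singular references. Let $\xi,\hat\xi$ be variations of the contact points and $\vartheta JS$ the covariant variation of $S$. Linearizing the constraint gives
$$\frac{D}{dt}(\hat\xi-S\xi)=\vartheta JS\dot x-\sigma JS\xi.$$
The functions $\xi(t)$ and $\vartheta(t)$ can be prescribed freely. Controllability therefore fails exactly when some nonzero parallel field along $\hat x$ is orthogonal to the right side for all $\xi$ and $\vartheta$. This means that $\sigma=0$ and that the contact velocity is a scalar multiple of a parallel field. The contact point then moves on a geodesic. ■

## 5. Instability for generic constraints

Theorem 3 depends on the special form of the rolling constraint. To see this, consider two families of systems.

(I) All frames $X_1,\dots,X_k$ on $Q$, where $k(n-k)>n$.

(II) The robot (2), where the effective rolling radius is a positive function $\rho(x,R)$.

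Family (II) is a kinematic model of a soft, uneven shell on an uneven mat. *Generic* means belonging to a residual subset of the family in the Whitney $C^\infty$ topology. Generic radii therefore occur arbitrarily close to a constant. Generic members of either family are bracket generating on an open dense set, which is all that we need.

**Lemma 2.** For a generic member of (I) or (II), the following holds on every open set: if $h=\frac12\sum u_{\xi_j}^2$ satisfies (7), then all the $\xi_j$ are tangent to $D$.

*Proof:* See the Appendix. ■

**Theorem 4.** A generic member of (I) or (II) has no compatible pair over any nonempty open set. Moreover, let (3) be any tracking law for it that is stable at rest on a nonempty open set $U$. Then $U$ contains a nonsingular loop $\gamma$ with the following property. For all small $\epsilon>0$, the closed loop along the periodic reference $\gamma(\epsilon t)$ has a Floquet multiplier of modulus greater than one. In particular, this reference is Lyapunov unstable.

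*Proof:* The Hamiltonian of a metric is locally a sum of squares, so the first assertion follows from Theorem 1 and Lemma 2. We prove the second in three steps.

*Step 1: bounded transition maps.* Shrink $U$ so that $D$ is bracket generating on it. Near a point where $A_0$ has the largest number of distinct eigenvalues, the eigenvalues $\mu_j$ and the spectral projections $P_j$ are smooth. Shrink $U$ to a ball on which each $\mu_j$, and each $\operatorname{Re}\mu_j$, vanishes either identically or nowhere.

Stability at rest implies that $\operatorname{Re}\mu_j\le0$ and that the eigenvalues on the imaginary axis are semisimple. In particular, $A_0$ has constant rank. Let $P_-$ be the stable projection and put
$$\|y\|^2=\sum_{\operatorname{Re}\mu_j=0}|P_jy|^2+\int_0^\infty|e^{tA_0}P_-y|^2\,dt.$$
This quadratic norm is smooth in $r$ and does not increase under $e^{tA_0}$. Along $\gamma(\epsilon t)$, equation (4) gives
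$$\frac d{dt}\|y\|^2\le C_\gamma\,\epsilon\,\|y\|^2.$$
The boundedness hypothesis of Lemma 1 thus holds for each path in $U$.

*Step 2: some holonomy has an eigenvalue off the unit circle.* Suppose not. Take a composition series
$$0=W^0\subset W^1\subset\dots\subset W^m=W$$
for $\mathcal H_U$, extended to parallel subbundles.

On each irreducible quotient the group is bounded. This is classical, see (Conze and Guivarc'h, 1974), and we recall Burnside's argument. The algebra spanned by the group is simple. The radical of its trace form is an ideal that does not contain the identity, so the trace form is nondegenerate. Choose a basis $g_l$ of the algebra from the group. For $g$ in the group, $|\operatorname{trace}(gg_l)|$ is at most the dimension of the quotient, since all eigenvalues have modulus one. These traces determine $g$ linearly, so the group is bounded.

Each quotient therefore has a parallel metric. By (9), there is a first index $l$ for which $\pi W^l$ is not everywhere contained in $D$. Near a point where it is not, lift an orthonormal frame of $W^l/W^{l-1}$ to sections $y_j$ of $W^l$. Since $\pi W^{l-1}\subset D$, the fields $\xi_j=\pi y_j$ satisfy (8). They are not all tangent to $D$, which contradicts Lemma 2.

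*Step 3: instability.* Reversing the loop if necessary, we obtain $T_\gamma$ with an eigenvalue of modulus greater than one. Precede $\gamma$ by a nonsingular path and its reverse. The loop becomes nonsingular, and $T_\gamma$ is unchanged.

The monodromy maps $\Phi_\epsilon$ are bounded by Step 1. By Lemma 1, each of their limit points preserves $W$ and equals $T_\gamma$ there. The spectral radius is continuous, so that of $\Phi_\epsilon$ exceeds one for all small $\epsilon$. Lyapunov's theorem on instability by linearization completes the proof. ■

The range in (I) is sharp. If $k(n-k)\le n$, then $c=1$ or $(k,n)=(2,4)$. Near each point of an open dense set, a generic distribution then has one of two normal forms (Montgomery, 2002, Ch. 6):

- the Darboux form $dz=\sum y_j\,dx_j$, with the symmetry $\partial_z$;
- the Engel form $dz_1=y\,dx$, $dz_2=z_1\,dx$, with the symmetries $\partial_{z_2}$ and $\partial_{z_1}+x\partial_{z_2}$.

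These symmetries span $TQ/D$. By (8) and Theorem 1, a compatible pair exists near such points.

## 6. Discussion

For regular smooth time-invariant laws, nothing is lost by insisting on a transport map. If any such law has bounded overshoot, then a compatible pair exists, and the law (6) exponentially tracks all bounded references that can be so tracked. The mechanism is reversibility: whatever a slow loop contracts among the undamped errors, the reversed loop expands.

The design of Gajbhiye and Banavar thus extends to every shell and terrain. It does not survive a generic variation of the rolling radius, even when the controller knows that variation exactly.

The convergence results are local in the error and ignore rotor saturation. Theorem 4 gives neither an explicit radius nor a uniform growth rate. It concerns laws of the form (3), so it leaves room for nonsmooth laws, explicit time dependence, preview, and internal states driven by the reference at zero error.

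## Appendix

### Proof of Lemma 1

Since $e^{tA_0}$ is bounded, the space of variations splits as $W\oplus\operatorname{im}A_0$. The splitting is smooth because the rank is constant. Let $P$ be the projection onto $W$, and let $\bar\nabla$ be the connection used in (4). For sections $y$ of $W$, define
$$\nabla_iy=P(\bar\nabla_{X_i}y-A_iy).$$

The first row of (4) is
$$\frac{D\xi}{dt}=\sum_iw_i\bar\nabla_\xi X_i+\sum_i\delta v_i\,X_i.$$
It shows that $\pi(\operatorname{im}A_0)\subset D$ and $\pi A_iy=\bar\nabla_{\pi y}X_i$. The inclusion gives $\pi W+D=TQ$ and $\pi P\equiv\pi \pmod D$. Since $\bar\nabla$ is torsion free, (9) follows.

Write $\gamma'=\sum w_iX_i$ and $A_w=\sum w_iA_i$. In the time $s=\epsilon t$, equation (4) reads
$$\frac{Dy}{ds}=\big(\epsilon^{-1}A_0+A_w+O(\epsilon)\big)y.$$
Let $y_0(s)\in W$ be $\nabla$-parallel. Then $Dy_0/ds-A_wy_0$ lies in $\operatorname{im}A_0$, so it equals $A_0y_1$ for a smooth $y_1(s)$. The curve $y_0+\epsilon y_1$ solves the equation up to $O(\epsilon)$. Variation of constants and the assumed bound give $\Phi_\epsilon y_0(0)=y_0(1)+O(\epsilon)$. ■

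### Proof of Lemma 2

*Step 1: a count of jets.* Work in a chart. Let $f$ denote the $L$ functions defining the system, namely the components of the frame in (I), or $\rho$ in (II). Let $F(f,g)=0$ be a smooth system of differential equations of order at most two, where $g$ has $M$ components.

Call a solution germ $(f,g)$ at $q$ *overdetermined* if, for some parametrization of variations of $(f,g)$, the linearization of $F$ is a first order operator whose symbol has rank at least $M+1$ at some $\eta\in T_q^*Q$. We claim that a generic $f$ belongs to no overdetermined germ.

Let $d_m=\binom{m+n}{n}$. At an overdetermined germ, select $M+1$ equations and $M+1$ variations with invertible symbol. Choose coordinates with $\eta=dq^1$ and solve for the $q^1$-derivatives. By recursion on Taylor coefficients, the selected linearized expressions attain every $m$-jet at $q$.

The $m$-jet of $F$, as a function of the $(m+2)$-jet of $(f,g)$, therefore has a differential of rank at least $(M+1)d_m$ there. So the jets of overdetermined germs, with their base points, lie in countably many manifolds of dimension
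$$n+(L+M)d_{m+2}-(M+1)d_m.$$
Since $d_{m+2}/d_m\to1$, we can fix $m$ so that this number is less than $Ld_{m+2}$.

Take a compact piece of one such manifold. The set of $f$ whose jets avoid its projection is open. For a given $f$, consider the $\mathbb R^L$-valued polynomials $\psi$ of degree at most $m+2$ for which a jet of $f+\psi$ meets that projection. They lie in a smooth image of the manifold, inside a space of the larger dimension $Ld_{m+2}$, so they form a null set. A small $\psi$ outside this set, suitably cut off, shows that the open set is dense. Intersecting over countably many pieces and charts proves the claim.

*Step 2: the linearization.* Suppose that $h=\frac12\sum u_{\xi_j}^2$ satisfies (7) on an open set, and that $\bar h=h|_{D^\circ}$ is nonzero. We shall produce an overdetermined germ. We may shrink the open set, and hence assume any condition that holds generically on an open dense subset of $Q$.

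Let $\mathcal P_d$ be the homogeneous polynomials of degree $d$ on $D_q^\circ$. We parametrize $D_q^\circ$ by a subset of the coordinates of $p$, for which there are finitely many choices. Unless stated otherwise, $g=\bar h$ and $M=\dim\mathcal P_2$.

Put $F_i=\{u_i,h\}|_{D^\circ}$. At our solution, $\{u_i,h\}-\sum_j\lambda_{ij}u_j$ vanishes identically. The variation of $F_i$ is therefore

$$\delta F_i=\Big(\{u_i,\delta h\}+\{\delta u_i,h\}-\sum_j\lambda_{ij}\,\delta u_j\Big)\Big|_{D^\circ}.\tag{12}$$

Its symbol at $\eta$ is

$$\eta(X_i)\,\delta h-\ell_\eta\,\delta u_i,\qquad \ell_\eta=\sum_j\eta(\xi_j)\,u_{\xi_j}\big|_{D^\circ}.\tag{13}$$

We take $\eta=\eta_0+\epsilon\eta_1$, where $\eta_0\in D^\circ$ and $\ell=\ell_{\eta_0}\neq0$. Such an $\eta_0$ exists because $\bar h\ne0$. Replace $\delta h$ by $\delta h/\epsilon$. As $\epsilon\to0$, the symbol tends to

$$\eta_1(X_i)\,\delta h-\ell\,\delta u_i.\tag{14}$$

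Rank is lower semicontinuous, so it suffices to work with (14). In each case below, we combine the $F_i$ into an equation that involves $h$ only through $\bar h$.

*Step 3: $k=3$, including family (II).* On $D^\circ$ put
$$b_1=\{u_2,u_3\},\qquad b_2=\{u_3,u_1\},\qquad b_3=\{u_1,u_2\},$$
and let $F=\sum b_iF_i$. Since $\sum_ib_i\{u_i,u_j\}=0$, the expression $F$ depends only on $f$ and $\bar h$. Its variation at a solution is $\sum b_i\,\delta F_i$.

Take $\delta X_i=\phi Z_i$, with one free function $\phi$ and fixed vector fields $Z_i$. The limiting symbol is
$$(\delta h,\phi)\mapsto b\,\delta h-\phi\,\ell\,\theta,\qquad b=\sum\eta_1(X_i)b_i,\quad \theta=\sum b_iu_{Z_i}.$$
Suppose the $b_i$ span a space of dimension at least two and $\theta\ne0$. The cubic $\ell\theta$ has at most three linear factors, so we can choose $\eta_1$ such that $b\neq0$ does not divide it. The symbol is then injective on $\mathcal P_2\oplus\mathbb R$ and has rank $M+1$.

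In (I), the condition on the $b_i$ is generic. To make $\theta\ne0$, choose one $i$ with $b_i\ne0$, take $Z_i\notin D$, and set the other two fields to zero.

In (II), let $p_1,p_2$ be the momenta conjugate to $x$, and put $\rho'=X_3\rho$. From (2),
$$b_1=-\rho'p_1-\rho p_2,\qquad b_2=\rho p_1-\rho'p_2.$$
These are independent, since their determinant is $\rho'^2+\rho^2$. Varying $\rho$ corresponds to $Z_1=-\partial_{x_2}$, $Z_2=\partial_{x_1}$, $Z_3=0$. This gives $\theta=\rho(p_1^2+p_2^2)\ne0$.

*Step 4: $k=2$, so $n\ge5$.* Put $X_3=[X_1,X_2]$ and $D'=\operatorname{span}(X_1,X_2,X_3)$. Generically the fields $X_1,X_2,X_3,[X_1,X_3],[X_2,X_3]$ are independent. By the Jacobi identity, $h$ also satisfies (7) for $D'$.

Moreover, $h$ does not vanish identically on $D'^\circ$. Otherwise all the $\xi_j$ lie in $D'$, and $h$ is a quadratic form in $u_1,u_2,u_3$. Let $h_{33}$ be the coefficient of $u_3^2$. On $D^\circ$, the bracket $\{u_1,h\}$ equals $2h_{33}u_3u_{[X_1,X_3]}$ plus a multiple of $u_3^2$. This forces $h_{33}=0$, contrary to $\bar h\ne0$.

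Now apply Steps 2 and 3 to $D'$, with $g=h|_{D'^\circ}$, $Z_1\notin D'$ and $Z_2=0$. Here $b_1,b_2$ are independent and $b_3=0$, so only $\delta F_1$ and $\delta F_2$ enter. By (12), they contain
$$\delta u_3=\{\delta u_1,u_2\}+\{u_1,\delta u_2\}$$
without further differentiation. The linearization is thus still of first order. The extra terms in its symbol are $O(\epsilon)$, because $\eta_0$ annihilates $X_1$ and $X_2$. The limiting symbol is that of Step 3 and has rank $M+1$.

*Step 5: $k\ge4$, so $c\ge2$.* Let $B(p)$ be the matrix of the brackets $\{u_i,u_j\}$ on $D^\circ$. Define $\mathcal B:\mathcal P_1^k\to\mathcal P_2^k$ by $\mathcal B\lambda=B\lambda$. Adding $\sum\lambda_ju_j$ to $h$ adds $\mathcal B\lambda$ to $(F_i)$. Hence
$$F=(F_i)\bmod\operatorname{im}\mathcal B$$
depends only on $f$ and $\bar h$. Generically $\mathcal B$ has its maximal possible rank, so $F$ is a smooth equation. Generically also $\operatorname{rank}B(p^1)\ge4$ for some $p^1\in D_q^\circ$.

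Suppose $\bar h$ has rank at least two at some such point $q$. We can then choose $\ell\ne0$ with $\ell(p^1)=0$. Complete $p^1$ to a basis $p^1,\dots,p^{c-1}$ of $\ker\ell$ by nearby vectors, so that each $B(p^j)$ has rank at least four. Choose $\eta_1$ with $(\eta_1(X_i))_i=(1,0,\dots,0)$. The image of (14) is
$$V=\mathcal P_2\oplus(\ell\mathcal P_1)^{k-1},\qquad \dim V=M+(k-1)c.$$

Consider the map that evaluates components $2,\dots,k$ at the points $p^j$. It vanishes on $V$. On $\operatorname{im}\mathcal B$ it has rank at least $3(c-1)$, since the values $\lambda(p^j)$ are arbitrary. As $\dim\operatorname{im}\mathcal B\le kc$, the symbol of $F$ has rank at least
$$M+(k-1)c+3(c-1)-kc=M+2c-3\ge M+1.$$

In the remaining case, $\bar h$ has rank one on an open set. After a smooth orthogonal change of the $\xi_j$, all except one field $\xi$ are tangent to $D$. Equation (7) becomes $u_\xi\{u_i,u_\xi\}=0$ on $D^\circ$, and hence $\{u_i,u_\xi\}=0$ there. Take this last system as $F$, with $g=\xi$ and $M=n$. The symbol of its linearization in the frame is $-\eta(\xi)\,\delta u_i$. For $\eta(\xi)\ne0$ it has rank $kc>n$.

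In every case we have found an overdetermined germ of one of finitely many systems per chart. Step 1 excludes all of them for generic $f$. ■
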